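# The Best Possible Accuracy of the Multivariate Cluster Elastic Net under a Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate cluster elastic net (MCEN) of Price and Sherwood estimates sparse regression coefficients and a clustering of the responses by minimizing one objective function. Their error bound assumes known clusters and has the same order as the bound for separate lassos. We determine how far tuning can improve on it when the clusters are estimated. We assume independent Gaussian predictors and errors, $p\ge n^{1+c}$, sparsity and minimum signal conditions, and a fixed number of growing clusters of comparable size, each with a common coefficient vector. The smallest squared error of any global minimizer, over all three tuning parameters, is then
$$\frac{2\sigma^2s}{n}\Big\{(1-\sqrt\tau)_+^2\log\frac{p}{n\tau}+o_P(\log p)\Big\},$$
for both estimation and prediction. Here $s$ is the number of nonzero coefficients and $\sigma^2\tau$ is the k-means cost of giving up a true cluster. If $\tau$ stays bounded below one, no tuning improves on the lasso rate, although clustering first and fitting second gains a factor of order $r$, the number of responses. If $\tau$ stays bounded above one, MCEN recovers the clusters and gains that factor itself.

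## 1. Introduction

We study the multivariate linear model
$$Y=XB^*+E,\tag{1}$$
where $Y\in\mathbb R^{n\times r}$ holds $r$ responses, $X\in\mathbb R^{n\times p}$ is the design, the errors have variance $\sigma^2$, and $B^*=(\beta_1^*,\ldots,\beta_r^*)$ has $s$ nonzero entries. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

Price and Sherwood (2018) proposed MCEN for responses that fall into unknown groups. It combines a lasso penalty with a k-means penalty on the fitted values, and minimizes over the coefficients and the partition together. For a known partition they bounded the squared error by a multiple of $\sigma^2s\log(rp)/n$. Fitting a lasso to each response gives the same order. Their result therefore leaves open whether fusion can improve the rate, and what happens when the partition is estimated.

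We answer both questions under a Gaussian design, in the case most favorable to fusion, where responses in a cluster have identical coefficients. With a fixed number of known clusters of comparable size, averaging improves the rate by a factor of order $r$. With estimated clusters the gain can disappear completely. Averaging pays off only if the lasso penalty is lowered. Once it is lowered, the objective may prefer to merge two true clusters and spend the free cluster on fitting the noise of one response. We find the penalty at which this happens and show that no choice of the other tuning parameters avoids it. This gives the best attainable error, including its constant.

The closest work in method is Bellec (2018), who bounded the prediction error of seminorm-penalized least squares from below through a noise barrier and a large signal bias, allowing data-driven tuning. We borrow his division of the argument into small and large penalties. Bayati and Montanari (2012) obtained the exact asymptotic risk of the lasso for Gaussian designs. These results concern convex problems. In our setting the convex problem with the true partition is accurate, and the lower bound comes from the search over partitions. To compare estimation and prediction errors we use the $L_1$ quotient argument of Wojtaszczyk (2010).

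Several papers give guarantees for other ways of fusing responses. Sherwood and Price (2021) gave lasso-type upper bounds for a related nonconvex penalty. Duan and Wang (2023) proved adaptivity and robustness for unsquared fusion penalties, including a clustered version. Li and Li (2026) obtained minimax rates for entrywise pairwise fusion. Tan and Witten (2015) observed that a different objective, the $L_0$ version of convex clustering, favors singleton clusters. None of these papers gives the risk of MCEN, and we know of no earlier lower bound for its global minimizer.

Section 2 defines the estimator and states the main results. Section 3 compares global minimization with a two-stage algorithm. Section 4 discusses the scope of the results. All proofs are in the appendix.

## 2. Least Squares Model

### 2.1 Method

For a partition $D=(D_1,D_2,\ldots)$ of $\{1,\ldots,r\}$, the MCEN objective is
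$$\frac1{2n}\|Y-XB\|^2+\delta\|B\|_1+\frac{\gamma}{2n}\sum_q\frac1{|D_q|}\sum_{l,m\in D_q}\|X(\beta_l-\beta_m)\|^2.\tag{2}$$
Let $P_D$ be the orthogonal projection for which $BP_D$ replaces each column of $B$ by the average over its cell. The last term of (2) equals $(\gamma/n)\|XB(I-P_D)\|^2$.

An MCEN estimator $(\hat B,\hat D)$ is a global minimizer of (2) over $B$ and over partitions with at most $Q$ cells. Splitting a cell never increases (2), so this includes every minimizer over partitions with exactly $Q$ cells. Define
$$\mathcal M=\{\hat B:\ (\hat B,\hat D)\text{ is an MCEN estimator for some }1\le Q\le r,\ \gamma\ge0,\ \delta>0\}.$$
A lower bound over $\mathcal M$ applies to cross validation, and even to a tuning rule that knows $B^*$. Throughout, $\mathcal L(B)$ denotes either of the two losses $\|B-B^*\|^2$ and $n^{-1}\|X(B-B^*)\|^2$.

### 2.2 Theoretical Results

Suppose $B^*$ is nonrandom with distinct columns $\mu_1,\ldots,\mu_{Q^*}$, and let $D^*$ be the corresponding partition. Let $k$ be the number of nonzero rows of $B^*$. Define
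$$W_Q=\min_{D\text{ with at most }Q\text{ cells}}\|B^*(I-P_D)\|^2,\qquad \tau=\frac1{\sigma^2}\min_{1\le j<Q^*}\frac{W_{Q^*-j}}{j}.$$
Thus $\sigma^2\tau$ is the smallest k-means cost per cluster given up. For two clusters of equal size, $\tau=r\|\mu_1-\mu_2\|^2/(4\sigma^2)$.

We let $n\to\infty$ under four conditions, in which $c_0>0$ is fixed.

- **C1.** The entries of $X$ are $N(0,1)$, the entries of $E$ are $N(0,\sigma^2)$, all are independent, and $p\ge n^{1+c_0}$.
- **C2.** $Q^*\ge2$ is fixed, $r\to\infty$, and $|D_q^*|\ge c_0r$ for every $q$.
- **C3.** $s\log^2p=o\{n\min(\tau,1)\}$.
- **C4.** The smallest absolute value of a nonzero entry of $B^*$, divided by $\sigma n^{-1/2}\log p$, tends to infinity.

Condition C2 implies $c_0rk\le s\le rk$. When $\tau$ is bounded away from zero, C3 exceeds the usual requirement $s\log p=o(n)$ by one logarithm. It also permits $\tau\to0$. Condition C4 ensures that the nonzero coefficients incur the full shrinkage bias. No upper bound is placed on the coefficients.

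**Theorem 1.** *Under C1–C4, for either loss,*
$$\inf_{\hat B\in\mathcal M}\mathcal L(\hat B)=\frac{2\sigma^2s}{n}\Big\{(1-\sqrt\tau)_+^2\log\frac{p}{n\tau}+o_P(\log p)\Big\}.\tag{3}$$

The theorem holds for every sequence $B^*$ satisfying the conditions, and not only in the worst case. Informally, a singleton cluster lowers the objective by an amount proportional to the squared norm of a lasso fit to pure noise. The penalty must be large enough for this gain to be smaller than the cost of a merger. The critical value is about $\delta=\sigma(1-\sqrt\tau)\sqrt{2\log\{p/(n\tau)\}/n}$, and (3) is the resulting squared bias $s\delta^2$.

The leading term vanishes when $\tau\ge1$. The next theorem gives the error above this threshold and compares it with known clusters.

**Theorem 2.** *Assume C1–C4 and let $\delta=C_1\sigma\sqrt{\log p/(nr)}$ for a sufficiently large constant $C_1$. There is a constant $C$ such that, with probability tending to one, the following hold for all sufficiently large $\gamma$.*

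*(a) Every minimizer $\bar B$ of (2) with $D=D^*$ held fixed satisfies $\mathcal L(\bar B)\le C\sigma^2k\log p/n$.*

*(b) If $\liminf\tau>1$, every MCEN estimator with $Q=Q^*$ has $\hat D=D^*$ and satisfies the same bound. Here $C_1$ may depend on $\liminf\tau$.*

Part (a) is the standard lasso bound applied to cluster averages, and serves as a benchmark. Since $\log(p/n)$ is of order $\log p$, the two theorems give the following.

**Corollary 1.** *Under C1–C4, if $\limsup\tau<1$, then the best loss in $\mathcal M$ is of exact order $\sigma^2s\log(rp)/n$ with probability tending to one. This exceeds the loss in Theorem 2(a) by at least a constant multiple of $r$.*

For an example, take $p=n^2$, an even $r\sim n/\log^3n$, and two equal clusters. Let $\mu_1$ and $\mu_2$ be the first two coordinate vectors multiplied by $\sigma(2r)^{-1/2}$. Then $s=r$, $k=2$, $\tau=1/4$, and C2–C4 hold. The best MCEN loss is $\{1/2+o_P(1)\}\sigma^2r\log n/n$, while known clusters give $O_P(\sigma^2\log n/n)$. The ratio is at least of order $n/\log^3n$.

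## 3. Algorithm

The gap in Corollary 1 does not arise because the clusters are hard to find. Given $Q^*$, consider the following two-stage procedure.

1. Fit a lasso to each response with $\delta=10\sigma\sqrt{\log p/n}$, and divide the coefficient vectors into $Q^*$ groups by single linkage.
2. Hold this partition fixed and minimize (2) with the tuning of Theorem 2.

The algorithm of Price and Sherwood (2018) alternates between k-means on the fitted values and minimization of (2) over $B$. A fixed point of it is a pair $(B,D)$ in which each component is optimal given the other.

**Theorem 3.** *Under C1–C4, with probability tending to one, step 1 returns $D^*$. For all sufficiently large $\gamma$, the output of step 2 then has loss at most $C\sigma^2k\log p/n$ and is a fixed point of the alternating algorithm with $Q=Q^*$.*

When $\limsup\tau<1$, the alternating algorithm therefore has a fixed point that is more accurate, by a factor of order at least $r$, than every global minimizer at every tuning.

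## 4. Discussion

Under C1–C4, the lasso rate is the true rate of optimally tuned MCEN when $\limsup\tau<1$, and it can be improved by a factor of order $r$ when $\liminf\tau>1$. Below the threshold, exact minimization of the objective is harmful. This matters when several runs of an algorithm are compared by their objective values.

The lower bound concerns global minimizers. We do not determine which fixed point is reached from the elastic net initialization of Price and Sherwood (2018). When $\tau\to1$, Theorem 1 gives only $o_P(\sigma^2s\log p/n)$. Correlated designs, unequal coefficients within a cluster and binomial responses are not covered.

## Appendix

### A.1. Notation and Preliminary Lemmas

Put $L=\log p$, $A=X/\sqrt n$ and $\lambda=\sqrt n\delta/\sigma$. Divide $Y$ and $E$ by $\sigma$ and multiply all coefficients by $\sqrt n/\sigma$, keeping the same symbols. With $P=P_D$, the objective is proportional to
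$$F(B,D)=\|Y-AB\|^2+2\lambda\|B\|_1+2\gamma\|AB(I-P)\|^2.$$
For a pair $(B,D)$ under discussion, write
$$\Delta=B-B^*,\qquad \rho=\|A\Delta\|,\qquad G=B^*(I-P).$$
The two losses are $\sigma^2/n$ times $\|\Delta\|^2$ and $\rho^2$.

Let $S$ be the support of $B^*$, $R$ its set of nonzero rows, and $a$ its smallest nonzero absolute entry. The subscript $R$ selects columns of $A$ and rows of coefficient matrices. Put $N=n\tau$, which is $\min_jW_{Q^*-j}/j$ in the new units. Merging clusters $q$ and $q'$ costs at most $r\|\mu_q-\mu_{q'}\|^2$, so C2–C4 give
$$sL^2=o\{\min(n,N)\},\qquad L=o(a),\qquad \|\mu_q-\mu_{q'}\|^2\ge N/r\gg kL\quad(q\ne q').\tag{4}$$

Let $\ell(x)=\sqrt{2\log(p/x)}$, so that $\ell(n)$ is of order $\sqrt L$. Put $\lambda_*=(1-\sqrt\tau)\ell(N)$ if $\tau<1$ and $\lambda_*=0$ otherwise. Then $\lambda_*\le\sqrt{2L}$, and Theorem 1 says that the best rescaled loss is $s\{\lambda_*^2+o_P(L)\}$.

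Define $K_\lambda=\{\theta\in\mathbb R^n:\|A^T\theta\|_\infty\le\lambda\}$, and let $\epsilon_l$ be the $l$th column of $E$. Constants $c,C$ may change from line to line. We work on events whose probability tends to one. On these events, constants and $o(\cdot)$ terms are uniform over the partitions, tuning parameters and minimizers considered. We use repeatedly that a 1-Lipschitz function of a standard Gaussian vector has variance at most one, and deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.

**Lemma 1.** *With probability tending to one, for all vectors and matrices $x$ with $p$ rows and all $\lambda\ge0$,*
$$\big|\|Ax\|-\|x\|\big|\le C\sqrt{L/n}\,\|x\|_1,\tag{5}$$
$$\max_l\|\epsilon_l\|\le2\sqrt n,\quad\|A^TE\|_\infty\le5\sqrt L,\quad\|A_R^TE\|\le C\sqrt s,\quad\zeta:=\|A^TEP_{D^*}\|_\infty\le C\sqrt{L/r},\tag{6}$$
$$\max_{\theta\in K_\lambda}\|\theta\|\le\{1+o(1)\}\lambda\sqrt n/\ell(n).\tag{7}$$
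*In particular, $\kappa:=\|A_R^TA_R-I\|_{\rm op}\le C\sqrt{kL/n}=o(L^{-1/2})$.*

**Proof.** Theorem 1.4 of Liaw et al. (2017) states that, for a set $\mathcal T$ of Gaussian width $w$ in the Euclidean unit ball, $\sup_{x\in\mathcal T}|\|Xx\|-\sqrt n\|x\||\le C(w+u)$ with probability at least $1-e^{-u^2}$. Taking the $L_1$ ball and $u=\sqrt L$ gives (5) for vectors, and hence for matrices. The columns of $A$ then have norm at most 2, and (6) follows from Gaussian and chi-square tail bounds given $A$.

For (7), fix $\eta\in(0,1)$ and a unit vector $\theta$. The entries of $X^T\theta$ are independent standard normals, so
$$\Pr\{\|X^T\theta\|_\infty\le(1-\eta)\ell(n)\}\le\exp\{-cn(p/n)^\eta/\sqrt L\}.$$
By C1 this allows a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. Thus $\|X^T\theta\|_\infty\ge(1-\eta)\ell(n)-2/\sqrt n$ for all unit $\theta$. Letting $\eta\to0$ slowly gives (7). ∎

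Call $B$ *reduced* if each column has the smallest $L_1$ norm among vectors with the same image under $A$. Every minimizer of $F(\cdot,D)$ is reduced.

**Lemma 2.** *A reduced $B$ is determined by $AB$, has at most $n$ nonzero entries per column, and satisfies $c\|\Delta\|\le\rho\le C\sqrt L\|\Delta\|$.*

**Proof.** For a design with a continuous distribution, almost surely every lasso problem with a positive penalty has a unique solution, with at most $n$ nonzero entries (Tibshirani, 2013). By linear programming duality, the minimum $L_1$ solutions of $A\beta=y$ have a common dual vector $\theta$ with $A^T\theta\in\partial\|\beta\|_1$. They all solve the lasso with response $y+\theta$ and penalty one. This proves the first two claims. The upper bound on $\rho$ follows by applying (5) to each column.

By duality and (7), every $y$ equals $Ax$ for some $x$ with $\|x\|_1=\max_{\theta\in K_1}\langle\theta,y\rangle\le C\sqrt{n/L}\|y\|$. Hence $\|\beta_l\|_1\le\|\beta_l^*\|_1+C\sqrt{n/L}\|A\Delta_l\|$, and so
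$$\|\Delta_l\|_1\le2\sqrt k\|\Delta_l\|+C\sqrt{n/L}\|A\Delta_l\|.$$
Substituting in (5) and using $kL=o(n)$ gives $\|\Delta_l\|\le C\|A\Delta_l\|$. ∎

Let $u_l$ minimize $\|\epsilon_l-Au\|^2+2\lambda\|u\|_1$, and put $v_l=Au_l$. Let $U$ and $V=V(\lambda)$ be the matrices with these columns. By lasso duality, $\epsilon_l-v_l$ is the projection of $\epsilon_l$ on $K_\lambda$, and
$$\lambda\|u_l\|_1=\langle\epsilon_l-v_l,v_l\rangle.\tag{8}$$
Define $\nu(\lambda)=\mathbb E\{\operatorname{dist}(\epsilon_1,K_\lambda)\mid A\}$. This function is nonincreasing and at most $\sqrt n$. Also $\nu(5\sqrt L)^2\le n\Pr(\|A^T\epsilon_1\|_\infty>5\sqrt L\mid A)\le1$.

**Lemma 3.** *With probability tending to one, for all $\lambda>0$, all $r$ singular values of $V(\lambda)$ lie within $C\sqrt{rL}$ of $\nu(\lambda)$.*

**Proof.** Condition on $A$, and fix $\lambda$ and a unit vector $z\in\mathbb R^r$. The map $\epsilon_l\mapsto v_l$ is odd and nonexpansive. Hence $\|Vz\|$ is 1-Lipschitz in $E$, and $\mathbb E\|Vz\|^2=\mathbb E\|v_1\|^2$. Both $\|Vz\|$ and $\|v_1\|$ have variance at most one, so $|\mathbb E\|Vz\|-\nu(\lambda)|\le1$. A union bound gives $|\|Vz\|-\nu(\lambda)|\le C\sqrt{rL}$ for all $z$ in a $1/n$-net and all multiples $\lambda$ of $n^{-4}$ in $[0,5\sqrt L]$. Since $\|V\|\le\|E\|\le2n$, this extends to all unit $z$.

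For $\lambda<\lambda'$, the nested sets $K_\lambda$ and $K_{\lambda'}$ are at Hausdorff distance at most $(\lambda'-\lambda)\sqrt n$ by (7). The same quantity therefore bounds $\nu(\lambda)-\nu(\lambda')$. The projection inequality gives
$$\|v_l(\lambda)-v_l(\lambda')\|^2\le\|v_l(\lambda)\|^2-\|v_l(\lambda')\|^2\le4n(\lambda'-\lambda).$$
This fills in the grid. For $\lambda\ge5\sqrt L$ we have $V=0$ and $\nu(\lambda)\le1$. ∎

By (4), the error $\sqrt{rL}$ is $o\{\min(\sqrt n,\sqrt N)\}$. The next lemma locates the point at which $\nu$ crosses $\sqrt N$.

**Lemma 4.** *Fix $\eta\in(0,1)$. With probability tending to one, $\nu(\lambda_*+\eta\sqrt L)\le(1-\eta/2)\sqrt N$, and $\nu(\lambda)\ge(1+\eta/2)\sqrt N$ whenever $0<\lambda\le\lambda_*-\eta\sqrt L$.*

**Proof.** By Lemma 3 it suffices to estimate $\operatorname{dist}(\epsilon,K_\lambda)$ for $\epsilon=\epsilon_1$. Given $\epsilon$, the entries of $A^T\epsilon$ are independent centered normals with variance $\|\epsilon\|^2/n=1+o_P(1)$.

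We first show that, for $1\le m\le n$ and fixed $\alpha>0$,
$$\operatorname{dist}(\epsilon,K_u)=o_P(\sqrt m),\qquad u=\ell(m)+2\alpha\sqrt L.\tag{9}$$
Let $w$ be the norm of $A^T\epsilon$ after soft thresholding at $u-\alpha\sqrt L$. The normal tail bound and Markov's inequality give $w^2=O_P(mp^{-\alpha^2/4})$. The lasso solution $x$ at penalty $u$ satisfies
$$\|Ax\|^2=\langle A^T\epsilon,x\rangle-u\|x\|_1\le w\|x\|-\alpha\sqrt L\|x\|_1\le w\|Ax\|.$$
The last step uses (5) and $w=o_P(\sqrt n)$. This proves (9).

Take $m=n$. Since $K_\lambda=(\lambda/u)K_u$, we get $\operatorname{dist}(\epsilon,K_\lambda)\le(1-\lambda/u)_+\|\epsilon\|+o_P(\sqrt n)$. As $\alpha$ is arbitrary and (7) gives a matching lower bound, for any deterministic sequence $\lambda$,
$$\nu(\lambda)/\sqrt n=\{1-\lambda/\ell(n)\}_++o_P(1).\tag{10}$$

Passing to subsequences, assume $\tau\to\tau_\infty\in[0,\infty]$. If $\tau_\infty>0$, then $\lambda_*/\ell(n)\to(1-\sqrt{\tau_\infty})_+$. Both claims follow from (10), monotonicity, and $\sqrt L/\ell(n)\ge1/\sqrt2$.

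If $\tau_\infty=0$, then $\lambda_*=\ell(N)-o(\sqrt L)$, and the first claim follows from (9) with $m=N$. For the second we may assume $\ell(N)>\eta\sqrt L$. The number of entries of $A^T\epsilon$ exceeding $\ell(N)-\eta\sqrt L/2$ is conditionally binomial, with mean at least $Np^{\eta^2/8-o_P(1)}$. Let $x$ be the indicator vector of $m=\lceil N\rceil$ such entries. For $\theta\in K_\lambda$ with $\lambda\le\ell(N)-\eta\sqrt L$, (5) gives
$$\|\epsilon-\theta\|\ge\frac{\langle A^T(\epsilon-\theta),x\rangle}{\|Ax\|}\ge\frac{m\eta\sqrt L/2}{\sqrt m+Cm\sqrt{L/n}}\ge c\eta\min(\sqrt{NL},\sqrt n)\gg\sqrt N.\qquad∎$$

### A.2. The Lower Bound in Theorem 1

Call a reduced matrix *accurate* if $\|\Delta\|\le C_0\sqrt{sL}$. By Lemma 2 we can fix $C_0$ so that any other reduced matrix has both rescaled losses at least $2sL\ge s\lambda_*^2$. It remains to treat accurate minimizers, for which
$$\rho\le C\sqrt s\,L=o(\sqrt N).\tag{11}$$

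Put $t=(1+2\gamma)^{-1}$ and $T=P+t(I-P)$. The matrix $T$ is symmetric and doubly stochastic, with eigenvalues in $[t,1]$. Right multiplication by $T$ increases neither $\|\cdot\|$ nor $\|\cdot\|_1$. A minimizer $\hat B$ of $F(\cdot,D)$ satisfies
$$A^T\{Y-A\hat B-2\gamma A\hat B(I-P)\}=A^T(Y-A\hat BT^{-1})=\lambda Z,\qquad Z\in\partial\|\hat B\|_1.\tag{12}$$

We first show that fusion cannot cancel the shrinkage bias, whatever the partition.

**Lemma 5.** *With probability tending to one, for all $D$, $\gamma\ge0$ and $\lambda>0$, every accurate minimizer $\hat B$ of $F(\cdot,D)$ satisfies*
$$(1-t)\|G\|\le C\sqrt s\,L,\qquad\min(\rho,\|\Delta\|)\ge\{1-o(1)\}\lambda\sqrt s-o(\sqrt{sL}).$$

**Proof.** *Step 1: the two biases.* Put $H_1=\lambda Z_RT$ and $H_2=(1-t)G_R$. Multiplying (12) on the right by $T$ and keeping the rows in $R$ gives
$$H_1+A_R^TA_RH_2=A_R^TET-A_R^TA\Delta.$$
Consequently
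$$\|H_1+H_2\|\le(1+\kappa)\rho+C\sqrt s+\kappa\|H_2\|.\tag{13}$$
Now $G=(\hat B-\Delta)(I-P)$, and $\langle Z_R,\hat B_R(I-P)\rangle\ge\|\hat B_R\|_1-\|\hat B_RP\|_1\ge0$. Since $GT=tG$,
$$\langle H_1,H_2\rangle=\lambda t(1-t)\langle Z_R,G_R\rangle\ge-\lambda t\|Z_R\|\|\Delta\|\ge-\|H_1\|\|\Delta\|.$$
Thus $\|H_1\|^2+\|H_2\|^2\le\|H_1+H_2\|^2+2\|H_1\|\|\Delta\|$. With (11) and (13), this yields
$$\|H_1\|+\|H_2\|\le C\sqrt s\,L,\tag{14}$$
which includes the first claim.

*Step 2: prediction error.* Let $\Sigma=\operatorname{sign}(B_R^*)$. On $S$, the matrices $Z_R$ and $\Sigma$ differ in at most $\|\Delta\|^2/a^2=o(s)$ entries. The sign function is $1/a$-Lipschitz on the set of entries of $B^*$. Writing within-cell sums of squares through pairwise differences, we obtain
$$\|\Sigma-\Sigma T\|=(1-t)\|\Sigma(I-P)\|\le\|H_2\|/a=o(\sqrt s).$$
As $\|Z_R\|\le\sqrt{rk}\le C\sqrt s$, it follows that
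$$\sqrt s\,\|H_1\|\ge\langle H_1,\Sigma\rangle=\lambda\langle Z_R,\Sigma T\rangle\ge\{1-o(1)\}\lambda s.\tag{15}$$
In particular, (14) gives $\lambda\le CL\le\min(a,n)$. Also $\langle H_2,\Sigma\rangle\ge(1-t)(\|B^*\|_1-\|B^*P\|_1)\ge0$, so $\|H_1+H_2\|\ge\{1-o(1)\}\lambda\sqrt s$. By (11), (14) and $\kappa=o(L^{-1/2})$, the right side of (13) is $\rho+o(\sqrt{sL})$. This proves the bound for $\rho$.

*Step 3: separating the inactive rows.* For the estimation error we must rule out that the inactive predictors absorb the bias. Define
$$\Gamma=(A_R^TA_R)^{-1}A_R^TA_{R^c},\qquad\tilde A=A_{R^c}-A_R\Gamma,\qquad\tilde b=(A_R^TA_R)^{-1}A_R^TY.$$
Use the coordinates $M=B_{R^c}$ and $b=B_R+\Gamma M$. Then $AB=A_Rb+\tilde AM$ with $A_R^T\tilde A=0$, and up to an additive constant
$$F(B,D)=\phi(b)+\psi_{t,\lambda}(M)+2\lambda\|b-\Gamma M\|_1,\tag{16}$$
where
$$\phi(b)=\|A_R(b-\tilde bT)T^{-1/2}\|^2,$$
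$$\psi_{t,\lambda}(M)=\|\tilde AMP\|^2+t^{-1}\|\tilde AM(I-P)\|^2-2\langle E,\tilde AM\rangle+2\lambda\|M\|_1.$$
For $t=0$, read the second term of $\psi$ as the constraint $\tilde AM(I-P)=0$. Let $(\hat b,\hat M)$ be the coordinates of $\hat B$. We construct $M_0$ with
$$\|\Gamma M_0\|_1\le s,\qquad\psi_{t,\lambda}(M_0)\le\psi_{t,\lambda}(\hat M)+1.\tag{17}$$

For every partition and all multiples $t'\in[0,1]$ and $\lambda'\in[0,n]$ of $n^{-4}$, take the minimum norm minimizer of $\psi_{t',\lambda'}$ on the ball $\|M\|\le C_0\sqrt{sL}$. This gives at most $r^rn^{10}$ matrices, all determined by $(\tilde A,E)$. Given $(A_R,\tilde A,E)$, the matrix $\sqrt n(A_R^TA_R)^{1/2}\Gamma$ has independent standard normal entries. By concentration and a union bound, all these matrices satisfy
$$\|\Gamma M\|\le C\|M\|\sqrt{(k+rL)/n}\le C\sqrt s\sqrt{sL^2/n}=o(\sqrt s).$$
Since $\Gamma M$ has $rk$ entries, they all satisfy the first part of (17).

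Round $t$ down to $t'$ and $\lambda$ up to $\lambda'$, and let $M_0$ be the corresponding matrix. The matrix $M'=\hat M\{P+(t'/t)(I-P)\}$ lies in the ball, and $\|M'\|_1\le\|\hat M\|_1\le\sqrt{nr}\|\hat M\|\le n^2$. The contribution
$$t^{-1}\|\tilde A\hat M(I-P)\|^2-2\langle E,\tilde A\hat M(I-P)\rangle$$
is at least $-t\|E\|^2$. It is multiplied by $t'/t$ when $(t,\hat M)$ is replaced by $(t',M')$. Therefore
$$\psi_{t,\lambda}(M_0)\le\psi_{t',\lambda'}(M_0)\le\psi_{t',\lambda'}(M')\le\psi_{t,\lambda}(\hat M)+(t-t')\|E\|^2+2(\lambda'-\lambda)n^2,$$
which proves (17).

*Step 4: estimation error.* The claim is trivial for $\lambda<1$, so let $\lambda\ge1$. By (12), $A_R^TA_R(\tilde bT-\hat b)=H_1$. Hence (15) gives $\phi(\hat b)\ge\{1-o(1)\}\lambda^2s$.

Put $b'=(\tilde b-\lambda\Sigma)T$. Then $\phi(b')\le(1+\kappa)\lambda^2s$. Since $\lambda\le a$, and $\|\tilde b-B_R^*\|_1\le Cs$ by (6),
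$$\|b'\|_1\le\|B^*\|_1-\lambda s+Cs.$$
Compare $(\hat b,\hat M)$ with $(b',M_0)$ in (16), use (17), and divide by $2\lambda$. The result is
$$\|\hat B_R\|_1\le\|B^*\|_1-\{1-o(1)\}\lambda s+Cs.$$
Since $\|B^*\|_1-\|\hat B_R\|_1\le\sqrt s\|\Delta\|$, the bound for $\|\Delta\|$ follows. ∎

The next lemma is the only part of the lower bound that uses optimality of the partition.

**Lemma 6.** *With probability tending to one, for all $Q$, $\gamma\ge0$ and $\lambda>0$, the existence of an accurate global minimizer $(\hat B,\hat D)$ implies $\nu(\lambda)\le\{1+o(1)\}\sqrt N$.*

**Proof.** Suppose first that $t\ge1/2$, so that $2\gamma\le2(1-t)\le1$. By (12), the columns of $E-A\Delta-2\gamma A\{\Delta(I-P)+G\}$ lie in $K_\lambda$. Hence $\|V\|\le2\rho+2(1-t)\|AG\|=o(\sqrt N)$ by (11) and Lemma 5, and Lemma 3 gives the claim.

Now let $t<1/2$. Lemma 5 gives $\|G\|^2=o(N)$. Since $W_{Q^*-1}\ge N$, this forces $Q\ge Q^*$. Let $j$ attain the minimum defining $N$, and put $h=Q-Q^*+j$. Then $1\le j\le h<r$ and $Q+Q^*\le Ch$. Write $F_0=\|E\|^2+2\lambda\|B^*\|_1$.

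*The value at the minimizer.* Put $\Omega=A\hat B(I-P)$. The columns of $E-V$ lie in $K_\lambda$, and $\|\hat B\|_1-\|B^*\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|$. Thus
$$F(\hat B,\hat D)-F_0\ge2\gamma\|\Omega\|^2-2\langle V,A\Delta\rangle-4\lambda\sqrt s\|\Delta\|.$$
The last term is $o(N)$, because $\lambda\le CL$ by the proof of Lemma 5. Write $A\Delta=\Omega+(A\Delta P-AG)$. Both summands have norm $o(\sqrt N)$, and the second has rank at most $Q+Q^*$. Using $2\gamma=t^{-1}-1$ and $t^{-1}\|\Omega\|^2-2\langle V,\Omega\rangle\ge-t\|V\|^2$, we find
$$F(\hat B,\hat D)-F_0\ge-t\|V\|^2-o(\sqrt{hN})\|V\|_{\rm op}-o(N).\tag{18}$$

*A competitor with singletons.* Take a partition attaining $W_{Q^*-j}$, and move each response in $J=\{1,\ldots,h\}$ to its own cell. The resulting partition $D'$ has at most $Q$ cells. The matrix $G'=B^*(I-P_{D'})$ vanishes on the columns in $J$, and $\|G'\|^2\le jN\le hN$. Let $\Lambda$ be diagonal, with entries 1 on $J$ and $t$ elsewhere, and set
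$$B'=B^*-(1-t)G'+U\Lambda.$$
Write $V_J$ and $V_{J^c}$ for $V$ with the other columns set to zero. We have $\|B^*-(1-t)G'\|_1\le\|B^*\|_1$ and $AB'(I-P_{D'})=t(AG'+V_{J^c})(I-P_{D'})$. Together with (8), these give
$$\begin{aligned}\|Y-AB'\|^2&=\|E+(1-t)AG'-V\Lambda\|^2,\\ 2\lambda\|B'\|_1&\le2\lambda\|B^*\|_1+2\langle E-V,V\Lambda\rangle,\\ 2\gamma\|AB'(I-P_{D'})\|^2&\le t(1-t)\|AG'+V_{J^c}\|^2.\end{aligned}$$
On adding, the terms in $\langle E,V\Lambda\rangle$ and $\langle AG',V\rangle$ cancel, leaving
$$F(B',D')-F_0\le-t\|V\|^2+(1-t)\big\{\|AG'\|^2+2\langle E,AG'\rangle-\|V_J\|^2\big\}.\tag{19}$$

*Comparison.* The term $t\|V\|^2$ is common to (18) and (19). Moreover, $\|AG'\|^2\le(1+\kappa)hN$ and $|\langle E,AG'\rangle|\le C\sqrt{shN}=o(hN)$. Global optimality and $1-t>1/2$ therefore imply
$$\|V_J\|^2/h\le\{1+o(1)\}N+o(\sqrt N)\|V\|_{\rm op}.$$
By Lemma 3, both $\|V_J\|/\sqrt h$ and $\|V\|_{\rm op}$ equal $\nu(\lambda)+o(\sqrt N)$. The claim follows. ∎

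### A.3. The Upper Bounds

We work first with the constrained problem, which minimizes $\|Y-AB\|^2+2\lambda\|B\|_1$ subject to $B=BP_D$. Its minimizers are reduced.

Fix the data and $\lambda$, and let $\gamma\to\infty$. Minimizers of $F$ remain in the compact set $2\lambda\|B\|_1\le\|Y\|^2$. Any limit point $(B,D)$ is reduced and has $AB(I-P_D)=0$, so $B=BP_D$ by Lemma 2. The minimum of $F$ never exceeds the constrained minimum, so $(B,D)$ solves the constrained problem. This holds whether $D$ is fixed or optimized.

Consequently, a bound on the rescaled loss of all constrained minimizers holds for all sufficiently large $\gamma$ after adding one. Likewise, if all constrained minimizers have $D=D^*$, so do all minimizers for sufficiently large $\gamma$.

**Lemma 7.** *If $\lambda\ge2\zeta$, the constrained minimizer with $D=D^*$ satisfies $\max(\rho,\|\Delta\|)\le\{1+o(1)\}(\lambda+\zeta)\sqrt s$.*

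**Proof.** Each cluster is fitted by a lasso on its average response, so $A^T(EP_{D^*}-A\Delta)\in\lambda\partial\|B\|_1$. Taking the inner product with $\Delta$ gives
$$\rho^2\le(\lambda+\zeta)\|\Delta_S\|_1-(\lambda-\zeta)\|\Delta_{S^c}\|_1.$$
Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|$, and (5) gives $\rho=\{1+o(1)\}\|\Delta\|$. The claim follows from $\rho^2\le(\lambda+\zeta)\sqrt s\|\Delta\|$. ∎

**Lemma 8.** *Fix $\omega\in(0,1)$, and let $C_1$ be sufficiently large given $\omega$, $c_0$ and $Q^*$. Let $\lambda\in[C_1\sqrt{L/r},3\sqrt L]$ be deterministic, with $\Pr\{\nu(\lambda)\le(1-\omega)\sqrt N\}\to1$. Then, with probability tending to one, every constrained minimizer over partitions with at most $Q^*$ cells has $D=D^*$.*

**Proof.** Put $\alpha=c_0\omega/Q^*$ and take $C_1\ge10/\sqrt\alpha$. Call a nonempty set $\mathcal C$ of responses *small* if $|\mathcal C|<\alpha r$, and *large* otherwise. Let $\bar\epsilon_{\mathcal C}$ be its average error. Let $\theta_{\mathcal C}$ be the projection of $\bar\epsilon_{\mathcal C}$ on $K_\lambda$ if $\mathcal C$ is small, and on $K_{\lambda/2}$ if it is large.

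Given $A$, the variable $e_{\mathcal C}=\sqrt{|\mathcal C|}\,\|\bar\epsilon_{\mathcal C}-\theta_{\mathcal C}\|$ is 1-Lipschitz in $E$. Its mean is at most $\nu(\lambda)$ for small sets, and at most $\nu(5\sqrt L)\le1$ for large sets. Put $d_{\mathcal C}=\min_q|\mathcal C\triangle D_q^*|$. At most $Q^*r^d$ sets have $d_{\mathcal C}=d$, so a union bound gives, for all $\mathcal C$,
$$e_{\mathcal C}\le\nu(\lambda)\mathbf 1\{\mathcal C\text{ small}\}+C\sqrt{(1+d_{\mathcal C})L}.\tag{20}$$

Let $(B,D)$ be a minimizer with $j$ small cells, and put $e^2=\sum_{\mathcal C\in D}e_{\mathcal C}^2$. Here $\Delta(I-P)=-G$, so
$$\rho^2=\|A\Delta P\|^2+\|AG\|^2,\qquad\langle E,A\Delta\rangle=\langle EP,A\Delta P\rangle-\langle E,AG\rangle.$$
Compare $(B,D)$ with $(B^*,D^*)$, and write each column of $EP$ as $\theta_{\mathcal C}$ plus a remainder. This gives
$$\rho^2+\mathbf 1\{j=0\}\lambda\|\Delta\|_1\le2e\|A\Delta P\|+2|\langle E,AG\rangle|+4\lambda\sqrt s\|\Delta\|.\tag{21}$$
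By (6), $\|G\|\le\|\Delta\|$ and Lemma 2, the last two terms total at most $C\sqrt{sL}\,\rho$.

*Step 1: there are no small cells.* By (20), $e^2\le j(1-\omega)^2N+o(N)$. Thus (21) gives $\rho=O(\sqrt N)$, and then
$$\|AG\|^2\le e^2+C\sqrt{sL}\,\rho\le j(1-\omega)^2N+o(N).$$
The large cells contain at least a fraction $1-\omega$ of each true cluster, and there are between 1 and $Q^*-j$ of them. If $j\ge1$, use the averages of $B^*$ over these cells as k-means centers to get
$$\|G\|^2\ge(1-\omega)W_{Q^*-j}\ge(1-\omega)jN.$$
This contradicts the previous display, since $\|AG\|^2\ge(1-\kappa)\|G\|^2$. Hence $j=0$, and (20) and (21) now give $\rho+\|\Delta\|\le C\sqrt{sL}$.

*Step 2: the centers are accurate.* For each $q$, some cell contains at least $c_0r/Q^*$ members of $D_q^*$. Its common column $b_q$ satisfies $\|b_q-\mu_q\|+\|A(b_q-\mu_q)\|\le C\sqrt{kL}$. By (4) these cells are distinct, so they exhaust $D$. Label them $D_q$, and let $m$ be the number of misassigned responses.

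A response $l\in D_q^*\cap D_{q'}$ with $q'\ne q$ has $\|\Delta_l\|\ge\|\mu_q-\mu_{q'}\|/2$. Therefore $mN/r\le C\rho^2$, and $mkL=o(1)\rho^2$. Let $B^\circ$ have column $\mu_q$ on $D_q$. Then $B^*-B^\circ$ has at most $km$ nonzero entries and norm at most $2\|\Delta\|$. Since $G=(B^*-B^\circ)(I-P)$,
$$|\langle E,AG\rangle|\le5\sqrt L\|G\|_1\le20\sqrt{mkL}\,\|\Delta\|=o(1)\rho^2.$$
Each cell has $d_{\mathcal C}\le m$, so (20) gives $e\le C\sqrt L+o(1)\rho$. Also $\sqrt L\le C\lambda\sqrt s$. Substitution in (21) yields $\rho^2/2+\lambda\|\Delta\|_1\le C\lambda\sqrt s\,\rho$. Hence $\|\Delta\|_1\le C\lambda s$, and $\|b_q-\mu_q\|_1\le Ck\sqrt L$.

*Step 3: no response is misassigned.* Let $y_l$ be the $l$th column of $Y$ and $f_l(b)=\|y_l-Ab\|^2+2\lambda\|b\|_1$. For $l\in D_q^*$, (6) gives
$$f_l(b)-f_l(\mu_q)=\|A(b-\mu_q)\|^2+O(\sqrt L\|b-\mu_q\|_1).$$
At $b=b_q$ this is $O(kL)$. At $b=b_{q'}$ with $q'\ne q$, it is $\{1+o(1)\}\|\mu_q-\mu_{q'}\|^2\gg kL$. Moving a misassigned response to $D_q$ and giving it the column $b_q$ would therefore lower the objective. Thus $D=D^*$. ∎

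### A.4. Proof of Theorem 1

Fix $\eta\in(0,1)$. By Lemmas 4 and 6, every accurate global minimizer has $\lambda>\lambda_*-\eta\sqrt L$. Lemma 5 then gives
$$\min(\rho,\|\Delta\|)\ge\sqrt s(\lambda_*-\eta\sqrt L)-o(\sqrt{sL}).$$
Minimizers that are not accurate satisfy this by the choice of $C_0$.

For the upper bound, take $Q=Q^*$ and $\lambda=\lambda_*+\eta\sqrt L$. Since $r\to\infty$, this lies in the range of Lemma 8, and $\zeta=o(\sqrt L)$. Lemma 4 verifies the remaining hypothesis with $\omega=\eta/2$. By Lemmas 7 and 8, for sufficiently large $\gamma$,
$$\max(\rho,\|\Delta\|)\le\sqrt s(\lambda_*+\eta\sqrt L)+o(\sqrt{sL}).$$
Since $\eta$ is arbitrary and $\lambda_*\le\sqrt{2L}$, the infimum of either rescaled loss is $s\{\lambda_*^2+o_P(L)\}$. Multiplying by $\sigma^2/n$ gives (3). ∎

### A.5. Proof of Theorem 2

Here $\lambda=C_1\sqrt{L/r}$, which is at least $2\zeta$ for large $C_1$. Lemma 7 bounds both rescaled losses by $CsL/r\le CkL$, proving (a). If $\liminf\tau>1$, then eventually $\nu(\lambda)\le\sqrt n\le(1-\omega)\sqrt N$ for some fixed $\omega>0$, and Lemma 8 proves (b). In both parts we pass to finite $\gamma$ as in Section A.3. ∎

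### A.6. Proof of Theorem 3

Step 1 uses $\lambda=10\sqrt L\ge2\|A^TE\|_\infty$. The proof of Lemma 7, applied to one column at a time, bounds every column error by $C\sqrt{kL}$. By (4), every distance within a true cluster is then smaller than every distance between true clusters. Single linkage therefore returns $D^*$, and Theorem 2(a) gives the loss bound.

As $\gamma\to\infty$, the fitted values in step 2 converge to those of the constrained problem. These are constant on the cells of $D^*$, and take $Q^*$ distinct values by Lemma 7 and (4). In the limit, $D^*$ has k-means cost zero, while every other partition with at most $Q^*$ cells has positive cost. Hence $D^*$ is optimal given the coefficients for all sufficiently large $\gamma$. The coefficients are optimal given $D^*$ by construction. ∎
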